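# How Often Must the Expert Be Right? Minimax Regret of Linear Recourse Bandits with an Intermittently Correct Human

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician may give excellent advice to some patients and poor advice to others. The HR-Bandit algorithm of Cao, Gao and Keyvanshokooh is tested on such an expert, but its regret bound improves on $\tilde O(d\sqrt{KT})$ only when every recommendation is nearly optimal. We determine how far this can be improved. Suppose that each recommendation is $\eta$-optimal with probability $q$ and arbitrary otherwise, and that the expert can be consulted $Q$ times. Up to logarithmic factors, the minimax recourse regret is

$$\min\Big\{d\sqrt{KT},\ \ \eta T+(1-q)\sqrt{dKT}+dK\sqrt{T/(qQ)}\Big\},$$

provided $T\ge d^2K/(1-q)^2$ and $(1-q)d$ is at least a constant times $\ln^2(dK)$. An expert who is right one time in a hundred therefore saves a factor $\sqrt d$, using $O(dK)$ consultations. In high dimension, an expert who is right 99 times in a hundred still leaves regret of order $\sqrt T$.

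## 1 Introduction

Consider a clinic that chooses, for each patient, one of $K$ treatments and a *recourse*: a feasible change to the patient's $d$ features, such as a new diet. An algorithm learns from the outcomes and may occasionally ask a physician. The physician is sometimes right and sometimes badly wrong, and the answers do not say which are which. How much is this advice worth?

Cao et al. (2025) introduced this problem. Their RLinUCB algorithm has regret $\tilde O(d\sqrt{KT})$ over $T$ patients. Their HR-Bandit algorithm has regret $\tilde O(\min\{\eta T,d\sqrt{KT}\})$ if *every* recommendation is within $\eta$ of optimal. In their experiments, however, the expert is optimal with probability $q$ and random otherwise. For that expert $\eta$ is a constant, so the theorem promises no gain. They also argue that an expert of low quality cannot provide a warm start.

We analyze the expert of those experiments, and we allow the mistakes to be adversarial. Our algorithm, the Surrogate-Human Bandit (SH-Bandit), learns from a few answers a distribution over decisions that is nearly as reliable as the expert. It then uses rewards to remove the bad decisions from this distribution.

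Our contributions are the following.

1. We show that a rarely correct expert is valuable. Advice begins to help when the expected number $qQ$ of correct answers exceeds $K$. At $qQ=dK$ it reduces the regret from $d\sqrt{KT}$ to $\sqrt{dKT}$, up to logarithms.
2. For a mostly correct expert, we show that the remaining regret is $(1-q)\sqrt{dKT}$, which is linear in the error rate. One algorithm attains this for all $q\ge1/2$ and all $\eta$, without knowing either.
3. We prove matching lower bounds for every term. In particular, the $\sqrt T$ term survives when correct answers are a large majority.

## 2 Related Work

**Bandits with Hints and Queries**: The closest work is Cao et al. (2025). Cutkosky et al. (2022) study initial hints for linear bandits on a fixed unit ball. Russo et al. (2024) and Bacchiocchi et al. (2026) determine the value of a budget of best-action queries, without contexts and with answers that are always correct. Here the decision set changes with the patient and most answers may be wrong. To our knowledge, the dependence of the minimax regret on $q$ was not known.

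**Learning from Demonstrations**: Online inverse linear optimization learns from an expert's choices without seeing rewards (Gollapudi et al., 2021). Its robust versions pay for the expert's total suboptimality or number of corrupted rounds (Sakaue et al., 2025; Cai et al., 2026). Both quantities can be linear in $T$ here. Joshi et al. (2025) use multiplicative weights over a reward class to match a demonstrator when many answers are correct. Our surrogate plays a similar role, and we then use rewards to outperform the demonstrator. Diakonikolas et al. (2024) study online halfspace learning with Massart noise, a binary analogue of our error model with $q>1/2$.

**Contextual Bandits and Forecasting**: We borrow independent data levels from Auer (2002) and Chu et al. (2011). Choosing a forecast against which a mixture of bettors cannot gain is the idea of defensive forecasting (Vovk et al., 2005). Our first lower bound construction adapts the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). The new ingredients are an elimination rule based on surrogate mass and the random-bundle construction of Section 4.

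## 3 Recourse Bandits with an Intermittently Correct Human

### 3.1 Model

In round $t\le T$, the learner sees a nonempty compact set $\mathcal X_t\subset\mathbb R^d$ of contexts that the patient can reach. This covers the distance constraints of Cao et al. (2025), as well as sparsity and plausibility constraints. A *decision* is a pair $z=(x,a)\in\mathcal Z_t=\mathcal X_t\times[K]$, with mean reward $r(z)=\theta_a^\top x$. Write $r_t^*=\max_{z\in\mathcal Z_t}r(z)$.

The human has a recommendation $h_t\in\mathcal Z_t$. The learner may ask to see it before deciding, in at most $Q\in[T]$ rounds. The learner then chooses $z_t$ and observes $r(z_t)$ plus independent $\mathcal N(0,1)$ noise. The recourse regret is

$$\mathsf{Regret}(T)=E\sum_{t=1}^T\big(r_t^*-r(z_t)\big).$$

**Assumption 1 (Boundedness and Obliviousness).** All $\theta_a$ and $\mathcal X_t$ lie in the Euclidean unit ball and are fixed in advance. The sequence $(h_t)$ is independent of the reward noise and of the learner's randomization.

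**Assumption 2 (Reliability).** For some $q\in(0,1]$ and $\eta\in[0,2]$, and for every $t$,

$$\Pr\big(r(h_t)\ge r_t^*-\eta\mid h_1,\dots,h_{t-1}\big)\ge q .$$

The wrong recommendations may depend on $\theta$, on all the patients and on one another. We take $T\ge2$ and write $D=dK$. Let $\mathfrak R$ be the minimax regret under these assumptions, and define

$$\Phi=\min\Big\{d\sqrt{KT},\ \eta T+(1-q)\sqrt{DT}+D\sqrt{T/(qQ)}\Big\}.$$

The symbols $c,C,C_0$ denote positive absolute constants, and $\gtrsim$ hides such a constant.

### 3.2 The Surrogate Human

The algorithm is given only $q_0=\min\{q,1/2\}$. A *hypothesis* $\omega=(\vartheta,\alpha,\kappa)$ consists of:

- parameters $\vartheta_1,\dots,\vartheta_K$ from a $1/T$-net of the unit ball with at most $(3T)^d$ points;
- a tolerance $\alpha\in\{i/T:1\le i\le 2T+2\}$;
- a reliability $\kappa\in\{q_0\}\cup\{i/T:T/2\le i<T\}$.

There are at most $(3T)^{D+2}$ hypotheses. Let $G_t(\omega)$ be the set of decisions in $\mathcal Z_t$ that are $\alpha$-optimal under $\vartheta$. Set $\psi_\kappa(u)=0$ for $u\ge\kappa$, and

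$$\psi_\kappa(u)=\kappa\ln\frac\kappa u+(1-\kappa)\ln\frac{1-\kappa}{1-u}\qquad\text{for }u<\kappa .$$

Each hypothesis has a weight $w(\omega)$, initially 1. The *surrogate* is a distribution on $\mathcal Z_t$ satisfying

$$p_t\in\arg\min_p\ \sum_\omega w(\omega)\,\psi_\kappa\big(p(G_t(\omega))\big).\tag{1}$$

Only the pattern of memberships in the sets $G_t(\omega)$ matters, so we keep one decision for each pattern. Then (1) is a convex problem on a finite simplex, and it has a minimizer with finite value.

Split the rounds into consecutive batches of length $B=\lceil T/Q\rceil$, the last possibly shorter. In each batch, query one uniformly random round $t$. At the end of the batch, put $u=p_t(G_t(\omega))$ and multiply $w(\omega)$ by

$$M_t(\omega)=\begin{cases}1,&u\ge\kappa,\\ \kappa/u,&u<\kappa,\ h_t\in G_t(\omega),\\ (1-\kappa)/(1-u),&u<\kappa,\ h_t\notin G_t(\omega).\end{cases}\tag{2}$$

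For the analysis, let $\omega^\circ$ consist of the net points nearest to $\theta$, the tolerance $(\lceil\eta T\rceil+2)/T$, and the largest available reliability $\kappa^\circ\le q$. Then $\kappa^\circ\ge\max\{q_0,q-1/T\}$. The set $G_t=G_t(\omega^\circ)$ contains every $\eta$-optimal decision. All its members are $\bar\eta$-optimal, where $\bar\eta=\eta+5/T$. Write $u_t=p_t(G_t)$ and $\Psi_t=\psi_{\kappa^\circ}(u_t)$.

**Lemma 1 (Surrogate Guarantee).** $E\sum_t\Psi_t\le B(D+2)\ln(3T)$.

The quantity $\Psi_t$ controls both $\ln(1/u_t)$ and $1-u_t$. The first will give the factor $q^{-1/2}$ in $\Phi$, and the second the factor $1-q$. Full proofs of all statements are in Appendix A.

### 3.3 SH-Bandit and Regret Analysis

Let $S=\lceil\log_2T\rceil$ and $\lambda=\sqrt{B/q_0}$. For each level $s$, define

$$\varepsilon_s=2^{-s},\qquad \tau_s=\frac{q_0}{8S}e^{-\lambda\varepsilon_s},\qquad \beta_s=1+\sqrt{2\ln(2T^4/\tau_s)} .$$

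Note that $\tau_s$ increases with $s$. Let $\phi(x,a)=e_a\otimes x\in\mathbb R^D$. Each level stores its own decisions and rewards $(z_i,y_i)$, and computes from them

$$V_s=I+\sum_i\phi(z_i)\phi(z_i)^\top,\qquad \hat r_s(z)=\phi(z)^\top V_s^{-1}\sum_i\phi(z_i)y_i,\qquad \mathsf{CI}_s(z)=\beta_s\|\phi(z)\|_{V_s^{-1}} .$$

**Algorithm 1 (SH-Bandit).** Query the human and update the weights as in Section 3.2. In round $t$, compute $p_t$ and let $A_1$ be its support. For $s=1,2,\dots$:

1. If $s=S$ or $p_t(A_s)<2\tau_s$, play $z_t\sim p_t(\cdot\mid A_s)$, store nothing, and end the round.
2. Let $W_s=\{z\in A_s:\mathsf{CI}_s(z)>\varepsilon_s\}$. If $p_t(W_s)\ge\tau_s$, play $z_t\sim p_t(\cdot\mid W_s)$, store the result at level $s$, and end the round.
3. Otherwise, let $\mu_s$ be the largest $\mu$ with $p_t\{z\in A_s\setminus W_s:\hat r_s(z)\ge\mu\}\ge\tau_s$. Set $A_{s+1}=\{z\in A_s\setminus W_s:\hat r_s(z)\ge\mu_s-3\varepsilon_s\}$.

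**Theorem 1 (Regret of SH-Bandit).** Let $L=\ln(3T/q)$. Algorithm 1 makes at most $Q$ queries and satisfies

$$\mathsf{Regret}(T)\le 13\eta T+CL^2\Big((1-q)\sqrt{dKT}+dK\sqrt{T/(qQ)}\Big).$$

**Proof Sketch:** The confidence intervals need only hold for most of the mass of $p_t$, which avoids the usual factor $\sqrt d$ in their width. Good decisions can be lost at level $s$ only if $\varepsilon_s<\bar\eta$ or their mass is of order $\tau_s$ or less. Lemma 1 pays for the second case. When $q$ is large, exploration at fine levels samples from a set of mass $\Omega(1/S)$. The sampled decision is then good except with probability about $S(1-q)$. $\square$

Ignoring the human gives regret $O(d\sqrt{KT}\ln(KT))$ (Abbasi-Yadkori et al., 2011; Cao et al., 2025, Theorem 1). Choosing the algorithm with the smaller bound gives $\mathfrak R=\tilde O(\Phi)$.

Theorem 1 also bounds human effort. For $\eta=0$, a budget of $\lceil dK/q\rceil$ queries gives regret $\tilde O(\sqrt{dKT})$. This budget does not depend on $T$, and no eigenvalue condition on the design is needed.

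## 4 Lower Bounds

**Theorem 2 (Minimax Lower Bound).** Suppose $d\ge\max\{2,32\ln K\}$ and $T\ge d^2K$.

1. If $q\le1/2$, then $\mathfrak R\ge c\,\Phi$.
2. If $q>1/2$, $(1-q)d\ge C_0\ln^2(dK)$ and $T\ge d^2K/(1-q)^2$, then $\mathfrak R\ge c\,\Phi/\ln(dK)$.

**Proof Sketch:** The main task is the term $(1-q)\sqrt{dKT}$ for $q$ close to 1. We make a few features harmful to change. Each patient must change one *bundle* of $O(\ln d)$ features, chosen from a fresh random partition. Most bundles are harmless, so a human who picks one at random is reliable and reveals nothing.

The learner would like to test a small set of features and use only those. The random partition prevents this: with constant probability, every available bundle contains many features that have seldom been tested. The other terms come from splitting the patients into more groups than the correct answers can cover. $\square$

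For $\eta=0$ and $q\le1/2$, the two theorems give three regimes.

| Expected number of correct answers | Minimax regret, up to logarithms |
|---|---|
| $qQ\le K$ | $d\sqrt{KT}$ |
| $K\le qQ\le dK$ | $dK\sqrt{T/(qQ)}$ |
| $qQ\ge dK$ | $\sqrt{dKT}$ |

In this range, reliability and effort matter only through their product. An expert who is right ten times less often is as useful if consulted ten times as often.

## 5 Conclusion and Future Work

We determined the value of an intermittently correct expert in linear recourse bandits, up to logarithms, in the range of Theorem 2. Three limitations remain. First, SH-Bandit maintains exponentially many weights, so the result is statistical. Second, it relies on Assumption 2 and does not have HR-Bandit's fallback guarantee when that assumption fails. Third, the lower bounds use recourse sets that vary across patients, and a particular geometry may allow smaller regret. Efficient algorithms and experts who react to past outcomes are natural next questions.

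## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $u_\omega=p_t(G_t(\omega))$. The weights are positive and (1) has finite value, so every $u_\omega>0$. The function $\psi_\kappa$ is differentiable on $(0,1]$, and (2) can be written as

$$M_t(\omega)=1-\psi_\kappa'(u_\omega)\big(\mathbf 1\{h_t\in G_t(\omega)\}-u_\omega\big).$$

Moving $p_t$ toward the representative of $h_t$ cannot decrease the objective in (1). Therefore

$$\sum_\omega w(\omega)\psi_\kappa'(u_\omega)\big(\mathbf 1\{h_t\in G_t(\omega)\}-u_\omega\big)\ge0 .$$

Hence the total weight never increases, and $\ln w(\omega^\circ)\le(D+2)\ln(3T)$ at all times.

Condition on the queries and answers of earlier batches. This fixes $p_t$ throughout the current batch. If round $t$ is queried, then $h_t\in G_t$ with probability at least $\kappa^\circ$. Since $M_t(\omega^\circ)$ takes its larger value on that event, the conditional expectation of $\ln M_t(\omega^\circ)$ is at least $\Psi_t$. Each round of the batch is queried with probability at least $1/B$. Summing over batches gives $E\ln w(\omega^\circ)\ge B^{-1}E\sum_t\Psi_t$ for the final weight. $\square$

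### A.2 Proof of Theorem 1

There are $\lceil T/B\rceil\le Q$ batches, so the budget is respected. We use two inequalities:

$$1-u\le2(1-\kappa)+2\psi_\kappa(u),\tag{3}$$

$$\psi_\kappa(u)\ge\tfrac\kappa4\ln(\kappa/u)\quad\text{for }u\le\kappa/2.\tag{4}$$

Inequality (3) is trivial for $u\ge\kappa$. For $u<\kappa$, relative entropy dominates squared Hellinger distance, so $\psi_\kappa(u)\ge(\sqrt{1-u}-\sqrt{1-\kappa})^2$, which gives (3). For (4), put $y=\ln(\kappa/u)\ge\ln2$. Then $\psi_\kappa(u)\ge\kappa y+u-\kappa=\kappa(y-1+e^{-y})\ge\kappa y/4$.

**Step 1: The intervals hold on most of the mass.** In round $t$, let $I_s$ be the set of supported decisions with $|\hat r_s(z)-r(z)|>\mathsf{CI}_s(z)$. Let $\mathcal E_t$ be the event that $p_t(I_s)\le\tau_s/T$ for all $s\le S$.

Realize the noise of a reward stored at level $s$ in round $t$ as the entry $\xi_{t,s}$ of an independent Gaussian array. Fix $s$, and condition on the human's sequence, the learner's random seeds, and all $\xi_{\cdot,j}$ with $j<s$. This fixes every $p_t$. Reaching level $s$ uses only lower levels, and storing at level $s$ uses $V_s$ but not $\hat r_s$. By induction on $t$, the rounds and decisions stored at levels up to $s$ are therefore fixed as well.

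Under this conditioning,

$$\hat r_s(z)-r(z)=\phi(z)^\top V_s^{-1}\sum_i\phi(z_i)\xi_{i,s}-\phi(z)^\top V_s^{-1}\theta .$$

The first term is centered Gaussian with variance at most $\|\phi(z)\|^2_{V_s^{-1}}$. The second has absolute value at most $\|\phi(z)\|_{V_s^{-1}}$, because $V_s\succeq I$ is block diagonal and $\|\theta_a\|\le1$. Hence $E\,p_t(I_s)\le\tau_s/T^4$. Markov's inequality and a union bound give $\Pr(\mathcal E_t^c)\le S/T^3\le T^{-2}$. These failures contribute at most $2/T$ to the total regret.

**Step 2: Elimination keeps good decisions.** Fix a round in which $\mathcal E_t$ holds, and let $\sigma$ be the level at which it ends. Both $\mathcal E_t$ and $\sigma$ are determined before $z_t$ is drawn. Call level $s$ *safe* if $\varepsilon_s\ge\bar\eta$ and $u_t\ge4S\tau_s$. The safe levels form an initial segment, and level $S$ is not safe.

We claim that for every safe $s<\sigma$,

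$$p_t(G_t\setminus A_{s+1})\le2s\tau_s,\qquad r(z)\ge r_t^*-6\varepsilon_s\ \text{ for all }z\in A_{s+1}\setminus I_s.\tag{5}$$

We argue by induction on $s$. The set that defines $\mu_s$ has mass at least $\tau_s>p_t(I_s)$. It thus contains a decision outside $I_s$, so $\mu_s\le r_t^*+\varepsilon_s$.

Every $z\in(G_t\cap A_s)\setminus(W_s\cup I_s)$ has $\hat r_s(z)\ge r_t^*-2\varepsilon_s\ge\mu_s-3\varepsilon_s$, and so it survives. The mass of $G_t$ lost at this level is at most $p_t(W_s)+p_t(I_s)\le2\tau_s$. This proves the first part of (5).

The same decisions have mass at least $u_t-2s\tau_s\ge\tau_s$, so $\mu_s\ge r_t^*-2\varepsilon_s$. Any survivor outside $I_s$ then has $r(z)\ge\mu_s-4\varepsilon_s\ge r_t^*-6\varepsilon_s$. This proves the second part.

**Step 3: One-step regret.** Let $P\subseteq A_\sigma$ be the set from which $z_t$ is drawn, and let $R_t$ be the expected regret of this draw. For safe $j<\sigma$ we have $P\subseteq A_{j+1}$ and $p_t(P)\ge\tau_{\sigma-1}\ge\tau_j$. Thus $p_t(I_j\mid P)\le1/T$, and (5) gives

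$$R_t\le\bar\eta+2/T+6\varepsilon_j\,p_t(G_t^c\mid P).\tag{6}$$

This also holds for $j=0$ with $\varepsilon_0=1$, because no decision has regret above 2.

*When $\sigma$ is not safe,* let $s\le\sigma$ be the first unsafe level and use (6) with $j=s-1$. Either $\varepsilon_s<\bar\eta$, or $u_t<\frac{q_0}2e^{-\lambda\varepsilon_s}$. In the second case (4) gives $\Psi_t\ge q_0\lambda\varepsilon_s/4$. In both cases,

$$R_t\le13\bar\eta+2/T+48\Psi_t/(q_0\lambda).\tag{7}$$

*When $\sigma$ is safe,* we have $\sigma<S$, and (5) gives $p_t(A_\sigma)\ge u_t-2(\sigma-1)\tau_\sigma\ge2\tau_\sigma$. The round is therefore stored at level $\sigma$, and $p_t(P)\ge\tau_\sigma$. Using (6) with $j=\sigma-1$,

$$R_t\le\bar\eta+2/T+12\varepsilon_\sigma\min\{1,(1-u_t)/\tau_\sigma\}.\tag{8}$$

**Step 4: Summation.** The terms $\bar\eta$ and $2/T$ in (7) and (8) total at most $13\eta T+67$. Lemma 1 gives $E\sum_t\Psi_t\le3BDL$. Since $B=q_0\lambda^2$, the last term of (7) totals at most $CDL\lambda$ in expectation.

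It remains to sum the last term of (8). The elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4) states that if $\phi_1,\dots,\phi_n$ lie in the unit ball of $\mathbb R^D$ and $U_i=I+\sum_{j<i}\phi_j\phi_j^\top$, then $\sum_i\|\phi_i\|^2_{U_i^{-1}}\le2D\ln(1+n/D)$. Each decision stored at level $s$ has $\mathsf{CI}_s>\varepsilon_s$. So their number satisfies

$$n_s\le 2D\beta_s^2\ln(1+T)/\varepsilon_s^2\le CDL(L+\lambda\varepsilon_s)/\varepsilon_s^2 .$$

Summing geometric series, and using $n_s\le T$ and $S\le CL$, we get

$$\sum_{s:\lambda\varepsilon_s>1}\varepsilon_sn_s\le CDL^2\lambda,\qquad \sum_{s:\lambda\varepsilon_s\le1}\varepsilon_sn_s\le\sum_s\min\Big\{\varepsilon_sT,\frac{CDL^2}{\varepsilon_s}\Big\}\le CL\sqrt{DT}.$$

For $q\le1/2$ these bounds suffice, since $1\le2(1-q)$. For $q>1/2$, levels with $\lambda\varepsilon_s\le1$ have $\tau_s\ge1/(16eS)$. Also $1-u_t\le2(1-q)+2/T+2\Psi_t$ by (3). These levels therefore contribute at most

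$$CL\Big((1-q)L\sqrt{DT}+1+\lambda^{-1}E\sum_t\Psi_t\Big)\le CL^2\big((1-q)\sqrt{DT}+D\lambda\big).$$

Finally, $1\le\lambda\le2\sqrt{T/(qQ)}$. $\square$

### A.3 Proof of Theorem 2

We first give a change-of-measure lemma and an embedding that all three constructions use.

**Lemma 2 (Change of Measure).** Consider two environments with the same patients and deterministic recommendations. Suppose their mean rewards differ by at most $\Delta$, and only on a set of decisions that the learner uses $N$ times. Let $F$ be the event that the learner queries a round in which the recommendations differ. Then every statistic $Y\in[0,1]$ of the history satisfies

$$|E'Y-EY|\le\Pr(F)+\tfrac\Delta2\sqrt{EN},$$

where $\Pr$ and $E$ refer to the first environment and $E'$ to the second. If $Y$ is determined by the history stopped at the $n_0$-th such use, then $EN$ can be replaced by $n_0$.

*Proof.* Stop the history when $F$ occurs, before the answer is shown. By the chain rule, the relative entropy between the two stopped histories is at most $\Delta^2EN/2$. Pinsker's inequality applied to $Y\mathbf 1_{F^c}$ gives $E'Y\ge EY-\Pr(F)-\frac\Delta2\sqrt{EN}$. Apply the same argument to $1-Y$. For the last claim, also stop at the $n_0$-th use. $\square$

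**Embedding.** For any positive integer $n\ge16\ln N$, there are $N$ unit vectors in $\mathbb R^n$ with pairwise inner products at most $1/2$. Indeed, two normalized random sign vectors violate this with probability at most $e^{-n/8}$.

Let $m=\lfloor d/2\rfloor$ and choose such vectors $v_1,\dots,v_K\in\mathbb R^{d-m}$. A patient of *type* $a$ can reach the contexts $(v_a,u)/\sqrt2$, where the recourse $u$ ranges over a subset of the unit ball of $\mathbb R^m$. Set $\theta_a=(v_a,2\nu_a)/\sqrt2$ with $\|\nu_a\|\le1/16$. Giving this patient action $a'$ has mean reward

$$\tfrac12\langle v_a,v_{a'}\rangle+\langle\nu_{a'},u\rangle .$$

Call $a'\ne a$ a *mismatch*. A mismatch has regret at least $1/8$. Our humans always recommend the matching action. In rounds left unused by a construction, only $u=0$ is allowed.

#### Construction 1: Boxes

Fix $J\in[m]$, and put $k=\lfloor m/J\rfloor$ and $n=\lfloor T/(KJ)\rfloor$. Choose $J$ disjoint blocks of $k$ features. A *cell* is a pair of a type and a block. Each cell has $n$ patients, who can move the features of that block within $[-k^{-1/2},k^{-1/2}]$.

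On these features, let $\nu_{a,j}=\delta\sqrt k\,\zeta_{a,j}$, with independent uniform signs $\zeta_{a,j}$ and

$$\delta\le\delta_0=\tfrac1{16}\sqrt{KJ/T}.$$

The other entries are zero. Then $\|\nu_a\|^2\le m^2K/(256T)\le1/256$.

Suppose that the human's answer depends on $\zeta$ only in rounds marked by independent coins of probability $q'$, where it is the optimal decision. We show that if $q'Q\le KJ/4$, the average regret is at least

$$\delta kT/8.\tag{9}$$

For a cell $\mathsf c$ of type $a$ and a feature $j$ of its block, let $Y^\zeta_{a,j}$ be the fraction of the cell's rounds with $\zeta_{a,j}u_j\le0$. The regret is at least $\delta n\sum_{a,j}Y^\zeta_{a,j}$. This bound covers mismatches too, since $k\delta\le1/16$.

Let $\zeta'$ be $\zeta$ with the sign $(a,j)$ flipped, so that $Y^\zeta_{a,j}+Y^{\zeta'}_{a,j}\ge1$. Let $N_{\mathsf c}$ count uses of action $a$ in rounds with this block. Let $F_{\mathsf c}$ be the event that a marked round of $\mathsf c$ is queried. Conditionally on the human's randomness, Lemma 2 gives

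$$E_\zeta Y^\zeta_{a,j}+E_{\zeta'}Y^{\zeta'}_{a,j}\ge1-\Pr\nolimits_\zeta(F_{\mathsf c})-\delta\sqrt{E_\zeta N_{\mathsf c}} .$$

We have $\sum_{\mathsf c}N_{\mathsf c}\le T$. Each coin is independent of the decision to query its round, so $\sum_{\mathsf c}\Pr(F_{\mathsf c})\le q'Q$. Now average over $\zeta$, the human's randomness and $(a,j)$. By Jensen's inequality, the right side averages to at least $1-\frac14-\frac1{16}\ge\frac12$. The regret is thus at least $\delta nKJk/4$, which proves (9).

For $\delta=\delta_0$, the bound (9) is at least $m\sqrt{KT/J}/256$. We apply it with three humans.

- Take $J=1$, $q'=0$ and $\delta=\min\{\delta_0,\eta/m\}$. The human always recommends $u=0$, which is $\eta$-optimal. Hence
$$\mathfrak R\gtrsim\min\{d\sqrt{KT},\eta T\}.\tag{10}$$
- If $4qQ\le mK$, take $J=\lceil4qQ/K\rceil$, $q'=q$ and $\delta=\delta_0$. In unmarked rounds the human recommends $u=0$. Hence
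$$\mathfrak R\gtrsim\min\{d\sqrt{KT},D\sqrt{T/(qQ)}\}.\tag{11}$$
- If $q\le1/2$, take $J=m$, $q'=0$ and $\delta=\delta_0$. The human picks a random endpoint of the patient's interval, which is optimal with probability $1/2$. Hence
$$\mathfrak R\gtrsim\sqrt{DT}.\tag{12}$$

If $4qQ>mK$, then $D\sqrt{T/(qQ)}\le C\sqrt{DT}$. So (10)–(12) prove part 1.

For the rest of the proof, assume the conditions of part 2, and write $\rho=1-q$ and $\Lambda=\ln(dK)$. Taking $C_0$ large ensures that $d$ is large and $\rho\ge1/d$.

#### Construction 2: Random bundles

We prove that, even with $Q=T$,

$$\mathfrak R\gtrsim\rho\sqrt{DT/\ln d}.\tag{13}$$

Set

$$k=\lceil\log_2(2d)\rceil,\quad g=\lfloor m/k\rfloor,\quad \pi=\frac{\rho}{2ek},\quad n_0=\Big\lceil\frac{32T}{Kg}\Big\rceil,\quad \varepsilon=\frac1{1000\sqrt{n_0}} .$$

Arrange $kg$ features in a table with $k$ rows and $g$ columns. In each round, draw a uniform type and permute each row independently and uniformly. The $g$ resulting columns are the patient's *bundles*. The permitted recourses are their indicator vectors divided by $\sqrt k$. The human recommends a uniformly random bundle.

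A *coordinate* is a pair $(a,j)$ of an action and a feature of the table. Each coordinate is independently *harmful* with probability $\pi$. Put $\nu_{a,j}=-\varepsilon\sqrt k$ for harmful coordinates, and zero elsewhere. Then $\|\nu_a\|^2\le k^2g\varepsilon^2\le1/256$. Every decision uses $k$ coordinates and loses $\varepsilon$ for each harmful one.

*The human is reliable.* Let $\mathcal V$ be the event that every action has fewer than $\rho g$ harmful coordinates. The expected number per action is $\rho g/(2e)$, so the Chernoff bound gives

$$\Pr(\mathcal V^c)\le K2^{-\rho g}\le\pi/64 .$$

The last step holds because $\rho g\ge cC_0\Lambda$ and $\ln(64K/\pi)\le C\Lambda$. The bundles are disjoint, so on $\mathcal V$ more than a fraction $q$ of them are harmless for the matching action in every round. Thus Assumption 2 holds with $\eta=0$, and $r_t^*=1/2$.

Let $H\le kT$ count the uses of harmful coordinates, and let $N_{\rm mis}$ count the mismatches. On $\mathcal V$ the regret is at least $\varepsilon H+N_{\rm mis}/4$. If $EN_{\rm mis}\ge T/8$, then $E[N_{\rm mis}\mathbf 1_{\mathcal V}]\ge T/16$ and (13) follows. So assume $EN_{\rm mis}<T/8$.

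*The learner must spread its uses.* Call a coordinate *stale* once it has been used $n_0$ times. At most $kT/n_0\le Kkg/32$ coordinates are ever stale. In any round, at least half of the actions therefore have a stale fraction of at most $1/16$.

Fix such an action, and let $f_i$ be its stale fraction in row $i$. The number $X$ of stale coordinates in a given new bundle satisfies

$$E\,16^X=\prod_{i=1}^k(1+15f_i)\le2^k$$

by the AM-GM inequality. Hence $\Pr(X\ge k/2)\le2^{-k}\le1/(2g)$. Whatever the history, with probability at least $1/4$ *every* bundle has at least $k/2$ coordinates that are not stale for the matching action.

Let $\tilde N_i$ be the number of uses of coordinate $i$, capped at $n_0$. Then $\sum_i\tilde N_i$ counts the uses of coordinates that are not stale, so

$$\sum_iE\tilde N_i\ge\frac k2\Big(\frac T4-\frac T8\Big)=\frac{kT}{16}.$$

*Harmful coordinates are not detected in time.* The recommendations do not depend on which coordinates are harmful. Condition on the patients, the recommendations and all coordinates but $i$, and apply Lemma 2 to $\tilde N_i/n_0$. Averaging gives

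$$E[\tilde N_i\mid i\text{ harmful}]\ge E\tilde N_i-n_0/2000 .$$

There are $Kkg$ coordinates, and $Kkg\,n_0\le33kT$. Therefore

$$EH\ge\pi kT\Big(\frac1{16}-\frac{33}{2000}\Big)\ge\frac{\pi kT}{32}.$$

Subtracting $kT\Pr(\mathcal V^c)$ gives $E[H\mathbf 1_{\mathcal V}]\ge\pi kT/64$. Some fixed instance in $\mathcal V$ thus has regret at least $\varepsilon\pi kT/64\gtrsim\rho\sqrt{KgT}$. This proves (13).

#### Construction 3: Rare beneficial recourses

It remains to obtain the query term when $4qQ>mK$. If $Q>D/\rho^2$, that term is at most $\sqrt2\rho\sqrt{DT}$ and (13) suffices. So assume $mK/4<Q\le D/\rho^2$. This implies $Q\le T/d$ and $Q\le d^3K$. Set

$$b=\lceil16\ln(8d^3K)\rceil,\quad J=\Big\lfloor\frac m{b+1}\Big\rfloor,\quad n=\Big\lceil\frac{8Q}{KJ}\Big\rceil,\quad \ell=\Big\lfloor\frac T{KJn}\Big\rfloor,\quad \varepsilon=\frac1{1000\sqrt\ell}.$$

Then $J\gtrsim d/\Lambda$, $KJn\le12Q$ and $\ell\ge T/(24Q)\ge d/24$. Since $n\le8d^3K$, there are unit vectors $f_1,\dots,f_n\in\mathbb R^b$ with pairwise inner products at most $1/2$.

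Form $KJ$ cells as before, now with blocks of $b+1$ features. Each cell has $n$ phases of $\ell$ patients. In phase $i$, the permitted recourses are $0$ and $(1,f_i)/\sqrt2$ on the cell's block. The human is always optimal.

Each cell independently has state $0$ with probability $1/2$, and otherwise a uniform state in $[n]$. The cell's block of $\nu_a$ is $\sqrt2\varepsilon(-3,0)$ in state $0$ and $\sqrt2\varepsilon(-3,4f_i)$ in state $i$. Thus $\|\nu_a\|^2\le50J\varepsilon^2\le1/256$. In state $0$, the nonzero recourse loses $3\varepsilon$. In state $i$, it gains $\varepsilon$ in phase $i$ and loses at least $\varepsilon$ in the other phases.

Fix a cell $\mathsf c$ and the states of all other cells, and let $E_i$ denote expectation in state $i$. Define:

- $N_{\mathsf c}$, the number of decisions that use the cell's action with a nonzero recourse on its block;
- $Q_{\mathsf c}$, the number of queries in the cell;
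- $R_{\mathsf c}$, the regret in rounds that belong to the cell or are counted by $N_{\mathsf c}$.

If $E_0N_{\mathsf c}\ge\ell/4$, then $E_0R_{\mathsf c}\ge3\varepsilon\ell/4$. Otherwise, let $Y_i$ be the fraction of phase $i$ in which the learner does not play the matching action with the nonzero recourse. Then $E_0Y_i\ge3/4$. States $0$ and $i$ give different recommendations only in phase $i$, so Lemma 2 with $\Delta=4\varepsilon$ yields

$$E_iY_i\ge\tfrac12-\Pr\nolimits_0(\text{phase }i\text{ is queried}).$$

In state $i$ we have $R_{\mathsf c}\ge\varepsilon\ell Y_i$. In either case, therefore,

$$E_0R_{\mathsf c}+\frac1n\sum_{i=1}^nE_iR_{\mathsf c}\ge\varepsilon\ell\Big(\frac12-\frac{E_0Q_{\mathsf c}}n\Big).$$

Averaging over the prior gives $2ER_{\mathsf c}\ge\varepsilon\ell(\frac12-2EQ_{\mathsf c}/n)$. Each round is charged to at most two cells, so

$$4\,\mathfrak R\ge\varepsilon\ell\Big(\frac{KJ}2-\frac{2Q}n\Big)\ge\frac{\varepsilon\ell KJ}4\gtrsim\frac D\Lambda\sqrt{T/Q}.$$

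Since $q>1/2$, this bound together with (10), (11) and (13) proves part 2. $\square$

## Appendix B: Discussion on Assumptions

The obliviousness in Assumption 1 holds for independently drawn patients, by conditioning, and for the expert in the experiments of Cao et al. (2025). Step 1 of the proof of Theorem 1 depends on it. Even without a human, decision sets that react to past rewards are known to increase the minimax regret (Jin, 2026).

Assumption 2 counts any optimal decision as a correct answer. Construction 2 uses this, because all harmless bundles are tied. We do not claim the lower bound (13) when $\eta=0$ and the optimal decision is promised to be unique. We also do not claim it when $1-q$ is below the range of Theorem 2. Theorem 1 holds in both cases.
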